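# The memory of optimal attitude filtering: sharp rates for sampled and continuous measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much memory a recursive filter needs to come within $\varepsilon$ of the optimal mean square error in attitude estimation. The attitude starts from the uniform law, is driven by known inputs and isotropic Brownian noise, and is observed through vector measurements with isotropic Gaussian noise. The criterion is the steady-state error on one measured direction. Let $L=\log(1/\varepsilon)$. For sampled measurements that make the attitude observable, the memory is of order $L^{8/5}$ bits. For continuous measurements of two non-collinear vectors on a flat earth, with memory counted at integer times, it is of order $L^4/(\log L)^3$. On the sphere $S^d$ the orders are $L^{(2d+2)/(d+2)}$ and $L^{d+1}/(\log L)^d$. The lower bounds hold for all measurable filters and at every fixed positive value of the noise levels. The upper bounds are attained by Fourier truncation in the continuous case, and by a much smaller filter built on singular functions in the sampled case.

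## 1 Introduction

A recursive filter summarizes past measurements in a memory of fixed size. For linear Gaussian systems the Kalman filter does so without loss. On the rotation group, practitioners use approximations that store a handful of numbers. Barrau and Bonnabel [1] introduced a class of such filters for continuous dynamics with sampled measurements, including the discrete-time invariant extended Kalman filter (IEKF). They stress both efficiency and the scarcity of on-board resources, and leave the optimal filtering problem aside. Later work established local stability [2] and a Cramér–Rao bound [3]. That bound also applies to the optimal filter, so it does not measure the price of a small memory. We compute this price for the two attitude models on $SO(3)$ considered in [1].

Earlier negative results concern exact filters. Necessary conditions for a finite-dimensional filter are given in [4] for discrete time and in [5] for continuous time. Kang, Salmon and Yau [6] show that the estimation algebra of an elliptic diffusion on a closed manifold is infinite-dimensional for every non-constant output. These results give no rate of approximation.

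On the positive side, one may truncate a spectral expansion [7, 8], or keep a window of recent measurements [9]. For sampled attitude estimation, the usual estimates give $L^{5/2}$ and $L^2$ bits for these two methods. Quantitative memory bounds have recently been studied for finite-state predictors [10], linear long-memory forecasting [11] and quantum filters [12]. We know of no matching bounds in the literature for attitude estimation, or even for phase tracking on the circle.

The paper is organized as follows. Section 2 sets up the models, which have isotropic Brownian and Gaussian noises and a uniform prior. Section 3 states the sharp rates. They show that sampling changes the complexity of the problem: the exponent stays below $2$ on spheres of any dimension, whereas it is $d+1$ for continuous measurements. Section 4 constructs the filters.

Section 5 proves the lower bounds, which are the main part of the work. We cannot choose a difficult model, since the model is given. We must show that its own measurements spread the conditional density over many directions, with sufficient probability, and that all these directions matter for a point estimate. The arguments are quantitative counterparts of Lie-algebraic accessibility [16] and of the approach of [5].

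## 2 Problem setting

### 2.1 Considered models

**Model (A): attitude.** As in [1], let

$$\chi_{n+1}=\Upsilon W_n\chi_n\Omega_n,\qquad Y_n^j=\chi_n^Tb_j+\sigma V_n^j,\quad 1\le j\le J. \tag{1}$$

Here $\chi_0$ is uniform on $SO(3)$, the rotations $\Upsilon,\Omega_n$ are deterministic and known, and the $b_j$ are unit vectors. Each $W_n$ is the value at time one of the isotropic Brownian motion with generator $\kappa\Delta$. The $V_n^j$ are standard Gaussian vectors. All these variables are independent, and $\kappa,\sigma>0$. We assume observability:

$$\text{some } b_i \text{ is not collinear with } \Upsilon^{-1}b_1. \tag{O}$$

This covers two non-collinear vectors on a flat earth ($\Upsilon=I$), and a single vector on a rotating earth with $\Upsilon b_1\ne\pm b_1$. The quantity to estimate is $\chi_n^Tb_1$, for instance the vertical. Its squared error is $|\chi_n\hat\chi_n^{-1}b_1-b_1|^2$, the criterion used in [1] for the artificial horizon.

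Set $x_n=\Upsilon^{-n}\chi_n(\Omega_0\cdots\Omega_{n-1})^{-1}$, and rotate the measurements and the estimate by $\Omega_0\cdots\Omega_{n-1}$. By isotropy, $x_n$ is a sampled Brownian motion on $\mathcal M=SO(3)$, and

$$Y_n=h_n(x_n)+\sigma V_n,\qquad h_n(x)=(x^T\Upsilon^{-n}b_j)_j. \tag{2}$$

The target is $a_n(x_n)$, where $a_n(x)=x^T\Upsilon^{-n}b_1$. We put $d=3$.

**Model (S): sphere.** Here $x_n$ is a stationary sampled Brownian motion on $\mathcal M=S^d$, $d\ge1$, and (2) holds with $h_n(x)=a_n(x)=x$. The case $d=2$ is the flat-earth artificial horizon with Gaussian noise, and $d=1$ is phase tracking.

**Continuous measurements.** In either model, (2) may be replaced by

$$dY_t=h(x_t)\,dt+\sigma\,dV_t,$$

with $V$ a standard Brownian motion. In Model (A) we then require $\Upsilon=I$.

### 2.2 Filters with finite memory

Let $z_n$ be the data received during $(n-1,n]$. This is $Y_n$ in the sampled case, and the path of increments of $Y$ in the continuous case.

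**Definition 1.** A filter with $B$ bits has a memory $\mu_n=f_n(\mu_{n-1},z_n)\in\{0,1\}^B$. At time $t\in(n-1,n]$ it returns a unit vector $\hat a_t$, computed from $\mu_{n-1}$ and the data received during $(n-1,t]$. All maps are measurable, and may depend on time and on the known inputs. In the sampled case $t$ is an integer.

Only the memory carried across integer times is counted. Arithmetic and working space are free.

Let $m_t$ be the conditional mean of $a_t(x_t)$ given all data up to time $t$. The best unit vector is the direction of $m_t$. The mean square error of a filter therefore exceeds the optimal one by

$$e_t=2\,\mathbb E\big(|m_t|-\hat a_t\cdot m_t\big).$$

We denote by $B(\varepsilon)$ the least $B$ for which some filter satisfies $\limsup_{t\to\infty}e_t\le\varepsilon$.

### 2.3 The optimal filter

Integrals over $\mathcal M$ use the invariant probability, and $\|\cdot\|$ is the $L^2$ norm. Let $F_r$ be the space of polynomial functions of degree at most $r$ on $\mathcal M$, and $\Pi_r$ the orthogonal projector onto it. Then $\dim F_r\asymp r^d$. Let $D$ act as multiplication by $r$ on $F_r\ominus F_{r-1}$. We have

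$$\Delta=-D(D+\iota),$$

with $\iota=1$ in Model (A) and $\iota=d-1$ in Model (S). Multiplication by a coordinate of $h_n$ changes the degree by at most one. Put $P=e^{\kappa\Delta}$.

Write $y=Y/\sigma^2\in\mathbb R^q$, and let $Q$ be the law of the data when they are pure noise. The conditional density $\pi_t$ is obtained by normalizing a linear recursion $u_n=U_nu_{n-1}$. In the sampled case,

$$U_nf=e^{y_n\cdot h_n-|h_n|^2/2\sigma^2}Pf,$$

where $|h_n|$ is constant. In the continuous case, $U_n$ solves the Zakai equation $du=\kappa\Delta u\,dt+u\,h\cdot dy$ over $[n-1,n]$. The mass $\int u_t$ is the likelihood ratio of the data with respect to $Q$.

Singular values are denoted by $s_1\ge s_2\ge\cdots$. The letters $c,C>0$ and $\theta\in(0,1)$ denote constants that depend only on the model and may change from line to line.

## 3 Main results

Let $L=\log(1/\varepsilon)$. The following estimates hold as $\varepsilon\to0$, for any fixed $\kappa,\sigma>0$.

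**Theorem 1 (sampled measurements).** *In Model (S), and in Model (A) under (O),*

$$B(\varepsilon)\asymp L^{(2d+2)/(d+2)}.$$

**Theorem 2 (continuous measurements).** *In Model (S), and in Model (A) with $\Upsilon=I$ and two non-collinear vectors,*

$$B(\varepsilon)\asymp \frac{L^{d+1}}{(\log L)^d}.$$

| Problem | Sampled | Continuous |
|---|---|---|
| Phase, $S^1$ | $L^{4/3}$ | $L^2/\log L$ |
| Artificial horizon, $S^2$ | $L^{3/2}$ | $L^3/(\log L)^2$ |
| Attitude, $SO(3)$ | $L^{8/5}$ | $L^4/(\log L)^3$ |

The lower bound also applies to filters that store real numbers.

**Corollary 1.** *In the setting of Theorem 1, consider a filter whose memory lies in a subset of $[-1,1]^N$. Assume that its update and output maps are Lipschitz in the memory for the sup norm, with constant $\Lambda e^{|z_n|}$ for a fixed $\Lambda\ge1$. Then*

$$\limsup_n e_n\ \ge\ \min\big\{\Lambda^{-1},\ \exp(-CN^{1+2/d})\big\}.$$

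The IEKF of [1] for Model (A) satisfies these assumptions, since its gains converge. It is therefore strictly suboptimal in steady state, and so is every enlargement of it with bounded finite-dimensional state and such Lipschitz maps. Conversely, Algorithm 1 below reaches an excess of $\exp(-cN^{1+2/d})$ with $N$ stored numbers. For the attitude this is $\exp(-cN^{5/3})$.

## 4 A class of filters attaining the bounds

### 4.1 Forgetting and compression

**Lemma 1.** *The optimal estimate based on a window of length at least $T$ has excess at most $Ce^{-cT}$.*

*Proof.* We follow [13]. The operator $U_n$ has a continuous positive kernel. In the sampled case its projective diameter is that of $P$. In the continuous case the diameter is below some constant with $Q$-probability at least $1/2$. Since $h$ is bounded, Girsanov's formula shows that this event has conditional probability at least $c$ under the true law, given the past.

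By Birkhoff's theorem, each such step bounds the Hilbert distance between two densities and contracts it by a fixed factor. No step increases it. The expected $L^1$ distance between the full and the windowed conditional densities is thus at most $Ce^{-cT}$. We conclude with the inequality

$$2(|m|-\hat a\cdot m)\le4|m-\tilde m|, \tag{3}$$

valid when $\hat a$ is the direction of $\tilde m$. ∎

**Lemma 2.** *In the sampled case, for $k\ge2$,*

$$s_k(U_m\cdots U_1)\le\exp\Big(C\sum_i|y_i|-c\,m\,k^{2/d}\Big). \tag{4}$$

*In the continuous case, $\mathbb E_Q\|U_1f\|^2\le C\|f\|^2$ and, for $r\ge1$,*

$$\mathbb E_Q\|(I-\Pi_r)U_1f\|^2\le(C/r)^r\|f\|^2. \tag{5}$$

*Proof.* The product $s_1\cdots s_k$ is submultiplicative [14], a fact used similarly in dimension estimates for attractors [15]. For $P$ this product is at most $\exp(-ck^{1+2/d})$. Taking $k$-th roots gives (4).

The first continuous bound is the usual energy estimate. For (5), use the weight $\Theta_t=r^{t\min(D,r)/2}$ on $0\le t\le1$. We have $\|\Theta_th_i\Theta_t^{-1}\|\le C\sqrt r$ and $\tfrac12D\log r+\kappa\Delta\le C(\log r)^2$. Itô's formula gives

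$$\frac d{dt}\mathbb E_Q\|\Theta_tu_t\|^2\le Cr\,\mathbb E_Q\|\Theta_tu_t\|^2.$$

Since $\Theta_1=r^{r/2}$ on $F_r^\perp$, (5) follows. ∎

### 4.2 Proposed filters

Fix $\delta\in(0,1)$. To *round* a vector, we project it radially on the ball of radius $1/\delta$ and move it to a grid point within distance $\delta$. Both algorithms start from $\tilde u=1$.

**Algorithm 1 (sampled measurements).** Cut time into blocks of $m$ steps. Store the rounded measurements of the previous and the current block, and $k$ coefficients.

1. The measurements of the previous block define a product $U_m\cdots U_1$. Rebuild $\tilde u$ from its first $k$ left singular functions and the stored coefficients.
2. Propagate $\tilde u$ with the rounded measurements of the current block. Return the direction of the integral of $a_n$ against the result.
3. At the end of the block, project the result on the first $k$ left singular functions of the current product. Round the coefficients and discard the previous block.

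The stored measurements serve to describe a basis adapted to the density. This is why $m$ and $k^{2/d}$ multiply in (4).

**Algorithm 2 (continuous measurements).** Propagate $\tilde u$ by the Zakai equation, and return the direction of $\int a\,\tilde u_t$. At each integer time, apply $\Pi_R$ and store the rounded coefficients.

*Proof of the upper bounds.* Run two copies of the algorithm, restarted in turn, so that one of them always has an age between $T$ and $2T$. Use the output of that copy. Take $T=\lceil CL\rceil$, so that Lemma 1 contributes at most $\varepsilon/2$.

Let $u_t$ be the exact unnormalized density started from $1$ at the restart. The signal is uniform at that time. By (3), the remaining excess is at most $4\mathbb E_Q\|u_t-\tilde u_t\|$.

In Algorithm 1, take $m=k=\lceil C(\log 1/\delta)^{d/(d+2)}\rceil$. In Algorithm 2, take $m=1$ and $R=\lceil C\log(1/\delta)/\log\log(1/\delta)\rceil$. Let $U$ be the exact operator of a block, and $\tilde U$ the operator that the algorithm applies before rounding the coefficients. Rounding moves $y_i$ by at most $\delta(1+|y_i|^2)$. With Lemma 2, this gives

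$$\mathbb E_Q\|(U-\tilde U)f\|\le C^m\delta\|f\|,\qquad \mathbb E_Q\big(\|Uf\|^2+\|\tilde Uf\|^2\big)\le C^m\|f\|^2.$$

Moreover, $\|\mathrm{round}(g)-u\|\le\|g-u\|+\delta(1+\|u\|^2)$. The blocks are independent under $Q$. If $m\le T$, induction therefore yields $\mathbb E_Q\|u_t-\tilde u_t\|\le C^T\delta$ up to age $2T$.

Take $\delta=e^{-CL}$ with $C$ large. The filter then stores $O(L^{d/(d+2)})$ numbers in the sampled case, and $O((L/\log L)^d)$ in the continuous case. Each takes $O(L)$ bits. ∎

## 5 Lower bounds

We show that the map from measurements to densities has many singular values that are not too small. We also show that two records leading to the same memory must have close densities. A volume count then bounds the number of memory states.

### 5.1 Preliminary results

The four lemmas below are proved in the Appendix. The first is a classical consequence of the Remez inequality.

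**Lemma 3.** *Given $\nu,\rho\ge1$, there are $\rho',C,\theta$ with the following property. Let $g$ be holomorphic and bounded by $G$ on the polydisc of radius $\rho'$ in $\mathbb C^\nu$. If $|g|\le\delta$ on a subset of $[0,1]^\nu$ of measure at least $1/2$, then $|g|\le C\delta^\theta G^{1-\theta}$ on the polydisc of radius $\rho$.*

**Lemma 4.** *Let $\rho,A\ge1$. Let $\Psi$ map $[-2\rho,2\rho]^\nu$ to a Euclidean space, with $\Psi,\Psi',\Psi''$ continuous and bounded in norm by $e^A$. Suppose that $s_k(\Psi')\ge e^{-A}$ on a measurable set $E\subset[-\rho,\rho]^\nu$, and that $\Psi(E)$ lies within distance $\delta\le1$ of a line. Then*

$$|E|\le(12\rho)^\nu(36e^{4A})^k\delta^{k-1}.$$

In Model (A), let $a=x^T\beta$ and $a'=x^T\beta'$, for unit vectors making a fixed angle in $(0,\pi)$. In Model (S), let $a=0$ and $a'=x$. For $P_*\in\{P,I\}$ and a probability density $p$, put

$$Z_p(y,y')=\int e^{y'\cdot a'}P_*(e^{y\cdot a}p),$$

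and write $\nabla'$ for the gradient in $y'$. The direction of $\nabla'Z_p$ is the optimal estimate after the measurements $y,y'$. The next lemma says that these directions determine $p$.

**Lemma 5.** *Let $c_0\le p,\tilde p\le1/c_0$. There are $\rho_0,C,\theta$, depending also on $c_0$, such that if $|\nabla'Z_p\wedge\nabla'Z_{\tilde p}|\le\delta$ on the real ball of radius $\rho_0$, then for all $\ell\ge2$*

$$\|\Pi_\ell(p-\tilde p)\|\le\begin{cases}e^{C\ell^2}\delta^\theta&\text{if }P_*=P,\\ \ell^{C\ell}\delta^\theta&\text{if }P_*=I.\end{cases}$$

We next define the leading coefficient of a polynomial on $\mathcal M$. Let $\Gamma$ be the set of closed geodesics of period $2\pi$, with its invariant probability. On $S^d$ these are the great circles. On $SO(3)$ they are the curves $g_1\exp(t(e_3)_\times)g_2$. If $f\in F_r$, then $f\circ\gamma$ is a trigonometric polynomial of degree at most $r$. Set

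$$\tau_rf(\gamma)=\frac1{2\pi}\int_0^{2\pi}f(\gamma(t))e^{-irt}dt.$$

The map $\tau_r:F_r\to L^2(\Gamma)$ has norm at most one and vanishes on $F_{r-1}$. For $f\in F_r$ and $g\in F_{r'}$,

$$\tau_{r+r'}(fg)=\tau_rf\,\tau_{r'}g,\qquad \tau_r\Delta f=-r(r+\iota)\tau_rf. \tag{6}$$

**Lemma 6.** *In Model (S), let $\varphi_0,\dots,\varphi_d$ be the coordinates $x_1,\dots,x_d,x_1$. In Model (A), let them be $\beta_0^Txe_1$, $\beta_1^Txe_1$, $\beta_2^Txe_2$, $\beta_3^Txe_1$, where the $\beta_i$ are unit vectors and $\beta_0,\beta_1$ are not collinear. Put $\psi_i=\tau_1\varphi_i$ and $\psi^\alpha=\psi_0^{\alpha_0}\cdots\psi_{d-1}^{\alpha_{d-1}}$. Then*

$$\Big\|\psi_d\sum_{|\alpha|=r}c_\alpha\psi^\alpha\Big\|_{L^2(\Gamma)}\ge C^{-r-1}\Big(\sum_{|\alpha|=r}|c_\alpha|^2\Big)^{1/2}.$$

*The constant is unchanged when the $\beta_i$ are rotated together.*

We also use two elementary facts. The *volume* of $K$ vectors is the product of the singular values of the operator having them as columns.

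- **(F1)** If $s_1\le e^A$ and $s_1\cdots s_K\ge e^{-AK}$, with $A\ge0$, then $s_{\lceil K/2\rceil}\ge e^{-3A}$.
- **(F2)** If $K$ vectors have $s_k\ge\delta$ and $\dim\mathcal T<k$, then one of them is at distance at least $\delta/\sqrt K$ from the subspace $\mathcal T$.

Finally, fix a record up to time $n$. The conditional excess at a time $t\in(n,n+2]$ is

$$\mathcal E=2\,\mathbb E_Q(|m|-\hat a_t\cdot m),$$

where $m=\int a_tu_t$ and $u_n=\pi_n$. Two records with the same memory use the same function $\hat a_t$ of the future data. We have

$$|\hat a\wedge m|^2\le2|m|(|m|-\hat a\cdot m),\qquad |m\wedge\tilde m|\le|\hat a\wedge m||\tilde m|+|m||\hat a\wedge\tilde m|.$$

Since $|m|$ is at most the likelihood ratio, it has bounded moments under $Q$. Cauchy–Schwarz gives, for two such records,

$$\mathbb E_Q|m\wedge\tilde m|\le C(\mathcal E+\tilde{\mathcal E})^{1/2}. \tag{7}$$

Below, $\ell$ is a large integer and $K$ is the number of $\alpha\in\mathbb N^d$ with $|\alpha|<\ell$. Thus $\ell\le K\asymp\ell^d$. We put $k_1=\lceil K/2\rceil$ and $k=\lceil k_1/2\rceil$.

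### 5.2 Sampled measurements

**Proposition 1.** *In the setting of Theorem 1, let $\varepsilon$ be small and $n\ge CL$. Suppose that a $B$-bit function of $z_1,\dots,z_n$, together with $z_{n+1},z_{n+2}$, yields an estimate with $e_{n+2}\le\varepsilon$. Then $B\ge cL^{(2d+2)/(d+2)}$.*

*Proof.* Put $A=K\ell^2$.

**Step 1: dynamics of the leading coefficients.** Consider the last $m=(d+1)K$ steps up to time $n$, in $K$ blocks of length $d+1$. Give the measurement at step $i$ a single nonzero coordinate $w_i\in\mathbb C$. Choose these coordinates so that, in each block, the corresponding coordinates of $h$ are as in Lemma 6. In Model (A), use the vector $b_i$ of (O) at the first step of the block and $b_1$ at the others. Let

$$u(w)=Pe^{w_m\varphi_m}\cdots Pe^{w_1\varphi_1}1.$$

Its part $u_r(w)$ of degree $r$ in $w$ belongs to $F_r$. Consider $v=\sum_{r\le\ell}(\tau_ru_r)\,\zeta^r$ in the Hilbert space $\mathcal H=\bigoplus_{r\le\ell}L^2(\Gamma)\zeta^r$, where $\zeta^{\ell+1}=0$. Let $D\zeta^r=r\zeta^r$ and $\bar P=e^{-\kappa D(D+\iota)}$. By (6),

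$$v(w)=\bar Pe^{w_m\psi_m\zeta}\cdots\bar Pe^{w_1\psi_1\zeta}1.$$

**Step 2: each block adds a direction.** Number the steps of one block $0,\dots,d$. The block acts on $\mathcal H$ by

$$\Phi(w)=\bar P^{d+1}e^{w_dX_d}\cdots e^{w_0X_0},\qquad X_i=\bar P^{-i}\psi_i\zeta\bar P^i=e^{i\kappa(1+\iota)}\psi_i\,\zeta\,b^{iD},$$

where $b=e^{2\kappa}>1$. For $|w_i|\le1$, we have $\|\Phi^{-1}\|\le e^{C\ell^2}$.

Let $v$ be the state entering the block. Its constant term is $1$. If all earlier $w_i$ lie in the unit disc, its coefficient of $\zeta^r$ is bounded pointwise by $(Cm)^r\le e^{C\ell^2}$. At $w_d=0$,

$$\xi(w):=\Phi^{-1}\partial_{w_d}\Phi\,v=\sum_{|\alpha|<\ell} w^\alpha\xi_\alpha,\qquad \xi_\alpha=\frac{(-1)^{|\alpha|}}{\alpha!}\,\mathrm{ad}_{X_0}^{\alpha_0}\cdots\mathrm{ad}_{X_{d-1}}^{\alpha_{d-1}}(X_d)\,v.$$

The commutators are computed from

$$[\zeta b^{iD},\ \zeta^jb^{tD}]=(b^{ij}-b^t)\,\zeta^{j+1}b^{(i+t)D}.$$

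When $\mathrm{ad}_{X_i}$ is applied, $t$ is the sum of the indices of the $j$ factors already present. These indices are at least $i$, and one equals $d>i$. Hence $t\ge ij+1$, so $|b^{ij}-b^t|\ge b-1$. It follows that

$$\xi_\alpha=c_\alpha\,\psi_d\psi^\alpha\zeta^{|\alpha|+1}+\text{higher powers of }\zeta,\qquad |c_\alpha|\ge e^{-C\ell^2},\qquad\|\xi_\alpha\|\le e^{C\ell^2}.$$

This family of $K$ vectors is block triangular, with $\ell$ blocks. By Lemma 6, each diagonal block is bounded below by $e^{-C\ell^2}$. Solving successively for the degrees $|\alpha|=0,\dots,\ell-1$ gives $s_K\ge e^{-C\ell^3}$.

Let $\mathcal T\subset\mathcal H$ have dimension less than $K$. By (F2) and Cauchy's inequality, some $w$ in the unit polydisc satisfies

$$\mathrm{dist}(\xi(w),\mathcal T)\ge e^{-C\ell^3}.$$

Apply this to each block in turn, taking for $\mathcal T$ the span of the derivatives obtained in the earlier blocks. Block $j$ adds one derivative and multiplies the volume by at least $e^{-Cj\ell^2-C\ell^3}$. We obtain a point $w^*$ of the unit polydisc at which $K$ partial derivatives of $v$ have volume at least $e^{-CKA}$.

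**Step 3: return to the true filter.** For each of these derivatives, form the vector

$$\sum_{r=1}^\ell\lambda^{1-r}\,\tau_r\Pi_r(\partial_iu)(\lambda w^*)\,\zeta^r.$$

It is entire in $\lambda$, because $\tau_r$ vanishes on $F_{r-1}$. At $\lambda=0$ it equals $\partial_iv(w^*)$. By the maximum principle for their exterior product, these vectors have volume at least $e^{-CKA}$ for some $|\lambda|=1$.

For that $\lambda$, they are the images of the vectors $\Pi_\ell\partial_iu(\lambda w^*)$ under a contraction. The latter have norm at most $e^{Cm}$. By (F1), the Jacobian of $\Pi_\ell u$ at $\lambda w^*$ has $s_{k_1}\ge e^{-CA}$.

Now precede the $m$ steps by $M-m$ further steps. Let $p$ be the predicted density at the start of this window. Like every predicted density, it lies between two positive constants. Define

$$\Psi(y)=\Pi_\ell\,Pe^{y_n\cdot h_n}\cdots Pe^{y_{n-M+1}\cdot h_{n-M+1}}p.$$

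Let $y^*$ consist of zeros followed by $\lambda w^*$. We have $\|P^{M-m}p-1\|\le Ce^{-\kappa(M-m)}$. Thus $M=\lceil CA\rceil$, with $C$ large, gives $s_{k_1}(\Psi'(y^*))\ge e^{-CA}$ for every $p$.

**Step 4: real measurements.** On any polydisc of fixed radius, $\Psi,\Psi',\Psi''$ are bounded by $e^{CA}$. For $\eta\in[0,1]^{qM}$, consider the curve

$$y(t)=\mathrm{Re}\,y^*+t\,\mathrm{Im}\,y^*+(1+t^2)\eta.$$

It is real for real $t$, and passes through $y^*$ at $t=\sqrt{-1}$.

Take a matrix coefficient, between unit vectors, of the $k_1$-th exterior power of $\Psi'(y(t))$ that attains its norm at $y^*$. It is at least $e^{-CKA}$ there, and at most $e^{CKA}$ on a fixed disc. By Lemma 3, its modulus is at least $e^{-CKA}$ for half of the $t\in[0,1]$.

By Fubini, there is one $t\in[0,1]$ for which this holds for half of the $\eta$. By (F1), we get $s_k(\Psi')\ge e^{-CA}$ on a subset of $[-4,4]^{qM}$ of measure at least $1/2$.

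**Step 5: counting.** Given the data before the window, the measurements in the window have density at least $c^M$ on this cube. Since $\mathbb E\,\mathcal E\le\varepsilon$, we may fix the earlier data so that the integral of $\mathcal E$ over the cube is at most $C^M\varepsilon$. There is then a set $E$ with $|E|\ge2^{-B-2}$ on which

- the memory at time $n$ is constant,
- $s_k(\Psi')\ge e^{-CA}$,
- $\mathcal E\le4C^M\varepsilon$.

Take two records in $E$. The components of $m\wedge\tilde m$ are entire functions of $(y_{n+1},y_{n+2})$, uniformly bounded on bounded sets. By (7) and Lemma 3, they are at most $e^{CA}\varepsilon^\theta$ on the ball of radius $\rho_0$.

In Model (A), keep only the measurement of $b_i$ at time $n+1$ and that of $b_1$ at time $n+2$, setting the others to zero. In Model (S), set $y_{n+1}=0$. Then $m$ is a constant multiple of $\nabla'Z_{P\pi_n}$, with $P_*=P$. By Lemma 5, the vectors $\Pi_\ell P\pi_n$ of the two records differ by at most $e^{CA}\varepsilon^\theta$.

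Now $\Psi(y)$ equals $\Pi_\ell P\pi_n$ times a factor at most $e^{CA}$. So $\Psi(E)$ lies within $\delta=e^{CA}\varepsilon^\theta$ of a line. If $\delta\le1$, Lemma 4 gives

$$(B+2)\log2\ \ge\ (k-1)\theta L-CkA.$$

Choose the largest $\ell$ with $C_1A\le L$, for a large constant $C_1$. Then $\delta\le1$ and $B\ge ckL$. Since $A\asymp\ell^{d+2}$, we have $k\asymp L^{d/(d+2)}$. ∎

This completes the proof of Theorem 1.

*Proof of Corollary 1.* Let $\varepsilon$ be the stated minimum, and suppose that $e_{n+2}\le\varepsilon$ for some large $n$. Replace $\mu_n$ by the nearest point of an $\varepsilon^3$-net of the memory set, and run the filter for two more steps. This uses $O(NL)$ bits and adds at most $C\Lambda^2\varepsilon^3\le C\varepsilon$ to the excess. Proposition 1 gives $L=O(N^{1+2/d})$. This is false if the constant in the corollary is large enough. ∎

### 5.3 Continuous measurements

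Here all the directions can be generated within a very short time, before the heat flow damps them.

**Proposition 2.** *In the setting of Theorem 2, let $\varepsilon$ be small and $n\ge3$. Suppose that a $B$-bit function of the data up to time $n$, together with the later data, yields estimates with $e_t\le\varepsilon$ on $(n,n+1]$. Then $B\ge cL^{d+1}/(\log L)^d$.*

*Proof.* Put $A=\ell\log\ell$ and $R=\ell^2$. Let $\ell$ be the largest integer with $C_1A\le L$. The constant $C_1$ is large and is chosen last. The other constants do not depend on it.

**Step 1: regular densities.** Call a density *regular* if

$$c_0\le p\le1/c_0,\qquad \|p-\Pi_rp\|\le C_0r^{-r/4}\quad(r\ge1).$$

For suitable $c_0,C_0$, the density $\pi_t$ is regular with probability at least $0.99$, for each $t\ge2$. Indeed, the kernel of the last unit step is positive and continuous, and its law does not depend on $t$. This gives the first condition, for $\pi_t$ and for $\pi_{t-1}$. By (5), the conditional expectation of $\|\pi_t-\Pi_r\pi_t\|$ given the data up to $t-1$ is at most $(C/r)^{r/2}\|\pi_{t-1}\|$. Markov's inequality gives the second condition.

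As $|h|$ is constant, the Zakai equation reads $du=\kappa\Delta u\,dt+\sum_ih_iu\circ dy^i$, up to a deterministic scalar factor. Start it from a regular $p$. Let $u^R\in F_R$ solve the same Stratonovich equation with $H_i=\Pi_Rh_i\Pi_R$ in place of $h_i$, starting from $\Pi_Rp$.

The energy estimate with weight $e^D$ gives $\mathbb E_Q\|e^Du^R_t\|^2\le C$ for $t\le1$. In Itô form, the two equations differ only through the components of $u^R$ of degree at least $R-1$. Gronwall's lemma yields

$$\mathbb E_Q\|u_t-u_t^R\|^2\le Ce^{-R},\qquad t\le1. \tag{8}$$

**Step 2: short intervals.** Consider an interval of length $\omega^2\lambda^2$. Under $Q$, its rescaled noise is a standard Brownian motion on $[0,1]$. Write it as $V^\circ_t+tw$, where the bridge $V^\circ$ and the standard Gaussian vector $w$ are independent. The propagator of $u^R$ is the stochastic Taylor series [18]

$$\Phi(\lambda,w)=\sum_IJ_I(w,V^\circ)\,\mathcal A_I,\qquad \mathcal A_0=\kappa\omega^2\lambda^2\Delta,\quad \mathcal A_i=\omega\lambda H_i/\sigma.$$

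Here $I$ runs over words, and $\mathcal A_I$ is the corresponding product. The iterated Stratonovich integral $J_I$ of $(t,V^\circ_t+tw)$ is a polynomial in $w$.

Conversion to Itô integrals gives $\mathbb E_QJ_I^2\le4^{|I|}$. With probability $1-O(\ell^{-2d})$, we therefore have $|J_I|\le\ell^{d|I|}$ for all $I$, and in particular $|w|_\infty\le\ell^d$. Expanding in a shift of $w$ then gives

$$|J_I(w',V^\circ)|\le(5\ell^{2d})^{|I|}\quad\text{for all $I$ and all complex } |w'|_\infty\le3\ell^d.$$

Call the bridge *good* when this last property holds. Fix $\omega=\ell^{-C}$ with $C$ large. For a good bridge, $\Phi$ is holomorphic and

$$\|\Phi-I\|+\|e^D(\Phi-I)e^{-D}\|\le\ell^{-3d}\qquad(|\lambda|\le\ell^d,\ |w|_\infty\le3\ell^d). \tag{9}$$

**Step 3: an interval adds a direction.** Choose coordinates $\varphi_0,\dots,\varphi_d$ of $h$ as in Lemma 6. Let $\partial$ be the derivative in the coordinate of $w$ associated with $\varphi_d$, and $\mathcal A$ the associated $\mathcal A_i$. Fix a good bridge, a state $u\in F_R$ with $u\ge c_0/2$ and $\|e^Du\|\le C$, and a subspace $\mathcal T\subset F_R$ of dimension less than $k_1$. Put $\xi=\Phi^{-1}\partial\Phi\,u$. We claim that, for $\lambda$ uniform on $[0,1]$,

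$$\mathrm{dist}(\xi(\lambda,w),\mathcal T)\ge e^{-CA}\quad\text{with probability at least }c. \tag{10}$$

We have $\Phi^{-1}\partial\Phi=\int_0^1\Phi_t^{-1}\mathcal A\Phi_t\,dt$, which expands in nested commutators ending with $\mathcal A$. For $j<\ell$, we compute the terms of degree $3j+1$ in $\lambda$ and $j$ in $w$. On $F_{\lfloor R/2\rfloor}$ they do not see the truncation. The remaining part of $u$ contributes $O(e^{-R/2})$, by (9) and Cauchy's inequality.

Take a commutator with $j'$ further factors $h_i$ and $j''$ factors $\Delta$. It has degree $1+j'+2j''$ in $\lambda$, and its coefficient has degree at most $j'$ in $w$. It is a differential operator of order at most $j''-j'$, so it vanishes unless $j''\ge j'$. The terms we want must therefore have $j'=j''=j$, and they do not involve the bridge.

Without the bridge, $\Phi_t=\exp t(\mathcal A_0+\sum_iw_i\mathcal A_i)$. So these terms are

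$$\frac{(\omega/\sigma)^{j+1}(\kappa\omega^2)^j}{(2j+1)!}\,\lambda^{3j+1}\,G_j(w)\,u,$$

where $G_j(w)$ is the part of degree $j$ in $w$ of $\mathrm{ad}^{2j}_{\Delta+w\cdot h}(\varphi_d)$. This operator has order zero. It is multiplication by a function $\sum_{|\alpha|=j}w^\alpha G_\alpha$, with $G_\alpha\in F_{j+1}$ and $\|G_\alpha\|_\infty\le e^{CA}$.

By (6), its leading coefficient is found by replacing $\Delta$ with $-D(D+\iota)$ and $w\cdot h$ with $X\zeta$, where $X=\tau_1(w\cdot h)$ and $[D,\zeta]=\zeta$. To top order in $D$, the commutator then acts as the derivation

$$\zeta\mapsto-2D\zeta,\qquad D\mapsto-X\zeta.$$

The top order of our term is zero, so this calculation is exact. Both signs are the same, so nothing cancels, and alternating the two rules gives a nonzero term. Hence

$$\tau_{j+1}G_j(w)=n_j\,\psi_dX^j$$

for a positive integer $n_j$.

Keep the $K$ indices $\alpha$ supported on $\varphi_0,\dots,\varphi_{d-1}$. By triangularity in the degree and Lemma 6, the $G_\alpha$ have volume at least $C^{-\ell K}$. By (F1), (F2) and $u\ge c_0/2$, some $G_\alpha u$ is at distance at least $e^{-CA}$ from $\mathcal T$.

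Since $e^{-R/2}$ is negligible, there is a unit vector $f\perp\mathcal T$ such that $\langle\xi,f\rangle$ has a Taylor coefficient of modulus at least $e^{-CA}$. This function is bounded by $C$ on fixed polydiscs. By Lemma 3, its modulus is at least $e^{-CA}$ on half of $[0,1]^{1+q}$. The density of $(\lambda,w)$ is bounded below on that cube, which proves (10).

**Step 4: records with the same memory.** Let $\mathcal E$ be the conditional excess at time $n+\omega^2\lambda^2$, averaged over $\lambda\in[0,1]$. Take two records with the same memory, with regular densities $p,\tilde p$ at time $n$, and with $\mathcal E,\tilde{\mathcal E}\le100\varepsilon$. We claim that

$$\|p-\tilde p\|\le C\varepsilon^\theta. \tag{11}$$

By (7) and (8), there is a good bridge for which

$$g(\lambda,w)=\Big(\int a\,\Phi\,\Pi_Rp\Big)\wedge\Big(\int a\,\Phi\,\Pi_R\tilde p\Big)$$

has mean modulus at most $C\sqrt\varepsilon$, where $a$ is the target function. By Lemma 3, all Taylor coefficients of $g$ are at most $C\varepsilon^\theta$.

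The coefficient of $\lambda^{|\alpha|}w^\alpha$ involves neither $\Delta$ nor the bridge. For $|\alpha|<R$ it is $(\omega/\sigma)^{|\alpha|}$ times the coefficient of $w^\alpha$ in

$$g_0(w)=\Big(\int a\,e^{w\cdot h}p\Big)\wedge\Big(\int a\,e^{w\cdot h}\tilde p\Big).$$

This is seen by letting the self-adjoint operators $H_i$ act on $a$. On the ball of radius $\rho_0$, we get for $\ell\le j<R$

$$|g_0|\le C\varepsilon^\theta\ell^{Cj}+(C/j)^j.$$

Take $j=\lfloor cL/\log\ell\rfloor$ with $c$ small. This lies in the allowed range when $C_1$ and $\ell$ are large, and gives $|g_0|\le C\varepsilon^\theta$. Lemma 5 with $P_*=I$ and regularity now give

$$\|p-\tilde p\|\le r^{Cr}\varepsilon^\theta+2C_0r^{-r/4}\qquad(r\ge2).$$

Optimizing $r$ proves (11).

**Step 5: counting.** Let $M=\lceil CK\rceil$, and consider the window $[n-M\omega^2,n]$. Its length tends to zero, so the conditional law of its data is $o(1)$-close to $Q$ in total variation. We may work under $Q$ in the window.

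Draw independent uniform $\lambda_1,\dots,\lambda_M\in[0,1]$. Cut the window into $M$ intervals of lengths $\omega^2\lambda_i^2$, followed by a remainder. With probability $1-o(1)$, all these intervals, including the remainder, have good bridges and $|w|_\infty\le\ell^d$. If the initial density is regular, (9) then keeps $u^R$ within the assumptions of Step 3, because $\|f\|_\infty\le C\|e^Df\|$.

In each of the $M$ intervals, let $\mathcal T$ be the span of the derivatives retained so far. Retain the new derivative if the event in (10) occurs. If $M/K$ is large enough, we collect $k_1$ derivatives with probability $1-o(1)$. By (9), their final volume is at least $e^{-CKA}$. Let $\Psi$ be $u^R$ at time $n$, as a function of $(w_1,\dots,w_M)$. By (F1), $s_k(\Psi')\ge e^{-CA}$.

With probability at least $1/2$, all of this holds, $\pi_n$ is regular, $\mathcal E\le100\varepsilon$, and $\|u_n-u_n^R\|\le e^{-R/4}$. Fix everything except $(w_1,\dots,w_M)$ so that the conditional probability is still at least $1/2$. The Gaussian density is at most one. Hence these properties hold, with a constant memory, on a set $E\subset[-\ell^d,\ell^d]^{qM}$ with $|E|\ge2^{-B-1}$.

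By (11), $\Psi(E)$ lies within $C\varepsilon^\theta$ of a line. By (9) and Cauchy's inequality, $\Psi,\Psi',\Psi''$ are bounded by $e^{CA}$ on the doubled cube. Lemma 4 gives

$$(B+1)\log2\ge(k-1)\theta L-CkA.$$

For $C_1$ large, $B\ge ckL$. Finally, $k\asymp\ell^d\asymp(L/\log L)^d$. ∎

This completes the proof of Theorem 2.

## 6 Conclusion

For isotropic Gaussian models on $SO(3)$ and on spheres, the memory needed to approach the optimal error on a measured direction is now known up to a constant factor. With continuous measurements, no filter improves on the order of Fourier truncation. With sampled measurements, as in [1], one does much better by letting the recent measurements choose the basis.

We have not tracked how the constants depend on the noise levels, nor counted arithmetic operations. Anisotropic noise and noncompact groups such as $SE(3)$ remain open. So do general compact groups, where the dimension alone cannot determine the answer. On a torus with independent angles measured separately, the conditional law factorizes, and $O(L^{4/3})$ bits suffice for sampled measurements in any fixed dimension.

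## Appendix: Proofs of the results of Section 5.1

### A.1 Proof of Lemma 3

The multivariate Remez inequality [17] bounds a polynomial of degree $j$ on $[0,1]^\nu$ by $C^j$ times its supremum on any subset of measure at least $1/2$. Bounding its coefficients extends this to the polydisc of radius $\rho$, with a constant $C_2^j$.

Take $\rho'=2C_2\rho$. On the polydisc of radius $\rho$, the Taylor polynomial of degree $j$ approximates $g$ within $2G(2C_2)^{-j}$. Therefore $|g|\le C_2^j\delta+4G2^{-j}$ there. It remains to optimize $j$. ∎

### A.2 Proof of Lemma 4

Cover $\Psi(E)$ by at most $3e^A/\delta$ sets of diameter $3\delta$. Let $r=e^{-2A}/2$, and take a maximal $r$-separated subset of $E$. The balls of radius $r$ around its points cover $E$. Their total volume is at most $(8\rho)^\nu$, since the balls of radius $r/2$ are disjoint.

In each ball, $\Psi'$ differs from its value at the center by at most $e^{-A}/2$. Slice the ball parallel to the first $k$ right singular vectors at the center. On each slice, $\Psi$ multiplies distances by at least $e^{-A}/2$. The preimage of one covering set thus meets each slice in a set of diameter at most $6\delta e^A$.

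The product of the unit balls of $\mathbb R^k$ and $\mathbb R^{\nu-k}$ lies in the ball of radius $\sqrt2$. So this preimage occupies a fraction at most $2^{\nu/2}(6\delta e^A/r)^k$ of the ball. Summing over the balls and the covering sets gives the result. ∎

### A.3 Proof of Lemma 5

We may assume $\delta\le1$.

*A maximum principle.* Let $Z,\tilde Z$ be the Laplace transforms of two probability measures on a unit sphere, with densities bounded below. Suppose that $|\nabla Z\wedge\nabla\tilde Z|\le C\delta$ on a sufficiently large ball.

The convex set $\mathcal O=\{Z\le3\}$ contains the unit ball and lies in a ball of fixed radius $\rho$. By convexity, $|\nabla Z|\ge2/\rho$ on $\partial\mathcal O$. The tangential gradient of $\tilde Z$ on $\partial\mathcal O$ is therefore $O(\delta)$. Any two boundary points are joined, in a planar section through the origin, by a boundary arc of length at most $2\pi\rho$. So for some constant $\lambda$, the function $f=\tilde Z-\lambda Z$ is $O(\delta)$ on $\partial\mathcal O$.

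Both measures live on the unit sphere, so $\sum_i\partial_i^2f=f$. The maximum principle gives $f=O(\delta)$ in $\mathcal O$. Evaluating at the origin gives $\lambda=1+O(\delta)$. Hence $Z-\tilde Z=O(\delta)$ on the unit ball.

Applying this for each fixed $|y|\le1$, we obtain

$$\frac{Z_p(y,y')}{Z_p(y,0)}-\frac{Z_{\tilde p}(y,y')}{Z_{\tilde p}(y,0)}=O(\delta),\qquad |y|,|y'|\le1. \tag{12}$$

*The denominators.* In Model (S) they equal one. In Model (A), apply Lemma 3, after rescaling, to the entire numerator of (12). The derivatives of (12) up to order three are then $O(\delta^\theta)$.

Let $v(y)$ and $S(y)$ be the means of $a'$ and $a'a'^T$ under the density proportional to $e^{y\cdot a}p$. The operator $P_*$ is invertible on polynomials of degree at most two in $a'$. Thus $v$, $S$ and their first derivatives agree for $p$ and $\tilde p$ up to $O(\delta^\theta)$.

Since $a\cdot a'=\beta\cdot\beta'$ is constant, differentiation under the integral gives

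$$S\,\nabla_y\log Z_p(y,0)=(\beta\cdot\beta')\,v-\mathrm{div}\,S.$$

We have $S\ge cI$ and $Z_p(0,0)=1$. The denominators therefore agree up to $O(\delta^\theta)$. In both models, $Z_p-Z_{\tilde p}=O(\delta^\theta)$ for $|y|,|y'|\le1$.

*Moments.* Lemma 3 and Cauchy's inequality now give

$$\Big|\int a^\alpha\,P_*(a'^{\alpha'})\,(p-\tilde p)\Big|\le C\,\alpha!\,\alpha'!\,\delta^\theta. \tag{13}$$

Any $f\in F_\ell$ with $\|f\|\le1$ is represented by a polynomial whose coefficients have absolute sum at most $C^\ell$. Indeed, the reproducing kernel of $F_\ell$ is a polynomial of degree $\ell$ in the ambient scalar product. It is bounded by $\dim F_\ell$ on $[-1,1]$, so its coefficients are at most $C^\ell$.

In Model (A), $x^T$ maps the basis $(\beta,\beta',\beta\times\beta')$ to $(a,a',a\times a')$. Thus, in both models, $f$ is a polynomial of degree at most $2\ell$ in $(a,a')$, with coefficient sum at most $C^\ell$. If $P_*=I$, (13) gives the result.

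If $P_*=P$, note that $P$ acts on functions of $a'$ as the heat semigroup of the sphere. For $|\alpha'|\le2\ell$, the function $P^{-1}(a'^{\alpha'})$ is therefore a polynomial in $a'$ of degree at most $2\ell$. Its norm, and hence its coefficient sum, is at most $e^{C\ell^2}$. Again (13) gives the result. ∎

### A.4 Proof of Lemma 6

For $d=1$, $|\psi_0|=|\psi_1|=1/2$ and there is nothing to prove.

On $S^d$ with $d\ge2$, we have $\tau_1x=v/2$, where $v\in\mathbb C^{d+1}$ is uniform among the vectors with $v\cdot v=0$ and $|v|^2=2$. The ratios $\psi_1/\psi_0,\dots,\psi_{d-1}/\psi_0$ are local holomorphic coordinates on the projective quadric wherever $v_1v_{d+1}\ne0$.

On $SO(3)$, we have $\tau_1(\beta^Txe)=(\beta\cdot v)(e\cdot v')/2$, where $v,v'\in\mathbb C^3$ are independent vectors of the same kind. The ratio $\psi_1/\psi_0=(\beta_1\cdot v)/(\beta_0\cdot v)$ is a non-constant function of $[v]$ alone. The ratio $\psi_2/\psi_0$ depends nontrivially on $[v']$. These two ratios are thus local holomorphic coordinates at a generic point of the product of the two conics.

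In both cases, choose such a point with $\psi_0\psi_d\ne0$. Near it, $|\psi_0|$ and $|\psi_d|$ are bounded below, and the law of the ratios dominates a multiple of Lebesgue measure on a fixed polydisc. The norm in the lemma is then at least $c^{r+1}$ times the $L^2$ norm, on this polydisc, of the dehomogenized polynomial with coefficients $c_\alpha$.

Monomials centered at the center of the polydisc are orthogonal, and translating a polynomial of degree $r$ changes its coefficient norm by a factor at most $C^r$. This proves the inequality. The last assertion follows from the rotation invariance of the law of $v$. ∎
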